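\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{defs}{Definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}[lem]{Corollary}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[lem]{Remark}

\newcommand{\spn}{\mathit{span}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cLOAD}{c_{\mathrm{LOAD}}}
\newcommand{\cCFG}{c_{\mathrm{CFG}}}
\newcommand{\cCAT}{c_{\mathrm{CAT}}}

\title{Busy Time of Interval Jobs: A Savings Guarantee of $1-1/g$\\ and the Exact Price of Forbidding Migration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with fixed time intervals are to be placed on machines that run at most $g$ jobs at once, and a machine is paid for whenever it runs a job. If jobs could migrate, the optimal cost would be the load bound $\cLOAD=\int\lceil N(t)/g\rceil\,dt$, where $N(t)$ counts the jobs running at time $t$. Without migration, the optimum has been known since 2003 to be at most $2\,\cLOAD$. We show that the exact worst-case ratio is $2-1/g$ for every $g$.

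The upper bound comes from an algorithm that is polynomial even when $g$ is part of the input. It saves at least a $1-1/g$ fraction of what an optimal migrating schedule saves over running every job alone, and no larger fraction is possible. This gives the savings guarantee that Chen asked for and proves Chen's conjecture that a $(2-1/g)$-approximation exists. The proof encodes schedules on two machines as chains in a partial order defined by a sequence of $g$-subsets of a $2g$-set. Our main technical result is that every such order has width at most $g$. We also show that the configuration LP with time cuts has integrality gap $2-\Theta(1/g)$, and that the gap of Chen's caterpillar relaxation is at most $2-1/g$ and tends to $2$.

\medskip\noindent\textbf{Key words:} Approximation algorithms, Interval scheduling, Busy time, Migration, Dilworth's theorem, Integrality gap
\end{abstract}

\section{Introduction}\label{sec:intro}
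An instance of the \textit{minimum total busy time problem} consists of an integer $g\ge1$ and $n$ jobs, each of which occupies a given interval of time. A schedule distributes the jobs over any number of machines so that no machine ever runs more than $g$ of them. A machine is \textit{busy} while it runs at least one job, and the sum of the busy times is to be minimized. The problem is NP-hard even for $g=2$~\cite{Winkler03}.

The difficulty is that a job must stay on one machine. If jobs could move, $\lceil N(t)/g\rceil$ machines would suffice at a time $t$ with $N(t)$ running jobs. The resulting cost is the \textit{load bound} $\cLOAD$, against which the classical $2$-approximations are analysed~\cite{AlicherryBhatia03,KumarRudra05}. We determine how far the optimum can be from this bound.

We follow the approach through \textit{savings} proposed by Chen~\cite{Chen26a}. The savings of a schedule are the total length $L$ of the jobs minus its cost. Chen showed how to obtain half of the optimal savings for $g=2$, noted that a fraction $1-1/g$ would give the ratio $2-1/g$, and conjectured that this ratio is achievable for all $g$. The argument for $g=2$ depends on the fact that infeasibility is witnessed by pairwise conflicts, which fails for $g\ge3$. We obtain the fraction $1-1/g$ by a different method, and against the stronger benchmark $L-\cLOAD$.

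\subsection{Applications}
\textbf{Optical networks.} On a path network, jobs represent lightpaths and machines represent fibers with $g$ wavelengths~\cite{Winkler03}. The load bound is the amount of fiber needed if a lightpath may change its fiber and wavelength at every node. Our result gives the largest factor by which such switching can reduce the amount of fiber.

\textbf{Server consolidation.} When jobs are virtual machines of equal size, busy time measures how long the hosts are powered~\cite{ChangKM17,Khandekar15}. Here $2-1/g$ is the largest factor that free live migration can gain. Our bound holds at every instant, so it also applies when the price of energy varies with time.

\subsection{Related Work}
\textbf{Interval jobs.} Alicherry and Bhatia~\cite{AlicherryBhatia03} and Kumar and Rudra~\cite{KumarRudra05} gave algorithms that yield schedules of cost at most $2\,\cLOAD$; see Chang, Khuller and Mukherjee~\cite{ChangKM17} for the translation to busy time. Kumar and Rudra also gave instances whose optimum is almost $\frac32\cLOAD$. Flammini \textit{et al.}~\cite{Flammini10} analysed the greedy algorithm FirstFit. Mertzios \textit{et al.}~\cite{Mertzios15} obtained the ratio $2-1/g$ for \textit{proper} instances, in which no interval strictly contains another.

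Chen~\cite{Chen26a} obtained the ratio $3/2$ for $g=2$. A revised version of that paper~\cite{Chen26b} adds an approximation scheme for each fixed $g$ and restates the conjecture for $g$ given in the input. For fixed $g$ that scheme comes closer to the optimum than our guarantee does, but it does not bound the optimum in terms of $\cLOAD$. For $g$ in the input, the best published ratio we know of is $2$.

\textbf{Linear relaxations.} Muir, Marshall and Toriello~\cite{Muir24} compared several lower bounds for $g=2$. For general $g$, Chen~\cite{Chen26a} considered the configuration LP with time cuts and a relaxation based on caterpillar forests. The largest gaps found there by experiment, for $g\in\{3,4\}$, were about $1.21$.

\textbf{Techniques.} Two ingredients of our algorithm have predecessors. Removing $g$ units of load at a time with two machines is the method of Alicherry and Bhatia~\cite{AlicherryBhatia03}. Taking the best of $g$ schedules is the idea of the algorithm BestCut for proper instances~\cite{Mertzios15}, where the schedules are the $g$ shifts of a partition into consecutive groups. General instances have no such linear arrangement, and we obtain the $g$ schedules from Dilworth's theorem~\cite{Dilworth50}.

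\subsection{Our Contributions}
\begin{itemize}
\item We give a polynomial-time algorithm, SEAT-CHAIN, whose schedule costs at most
\[
\Bigl(1-\frac1g\Bigr)\cLOAD+\frac Lg\ \le\ \Bigl(2-\frac1g\Bigr)\cLOAD
\]
and hence saves at least $(1-1/g)(L-\cLOAD)$ (Theorem~\ref{thm:main}). This proves the conjecture of~\cite{Chen26a,Chen26b} on the ratio $2-1/g$.
\item Relative to the load bound, both $2-1/g$ and $1-1/g$ are best possible for every $g\ge2$, even for jobs of equal length (Theorem~\ref{thm:tight}).
\item The analysis rests on a sharp extremal result about sequences of $g$-subsets of a $2g$-set (Theorem~\ref{thm:width}), which does not refer to scheduling.
\item For $g\ge2$, the integrality gap of the configuration LP with time cuts lies between $2-3/(g+1)$ and $2-1/g$. That of the caterpillar relaxation lies between $2-O(g^{-1/3})$ and $2-1/g$ (Theorem~\ref{thm:gaps}).
\item Combined with the scheme of~\cite{Chen26b}, our algorithm gives an approximation scheme for maximizing the savings when $g$ is part of the input (Corollary~\ref{cor:ptas}).
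\end{itemize}

\subsection{Organization}
After the definitions in Section~\ref{sec:prelim}, Section~\ref{sec:seats} translates scheduling on two machines into a partial order, and Section~\ref{sec:width} bounds its width. The algorithm and the matching lower bound are in Section~\ref{sec:alg}. Section~\ref{sec:lp} deals with the linear relaxations, and Section~\ref{sec:concl} lists open questions.

\section{Notation and Preliminaries}\label{sec:prelim}
The set of jobs is $\J=\{J_1,\ldots,J_n\}$. Job $J_j$ \textit{runs} during the nonempty interval $I_j=[s_j,c_j)$, and $L=\sum_j(c_j-s_j)$. For $\A\subseteq\J$, let $N_\A(t)$ be the number of jobs of $\A$ running at time $t$, and let $\spn(\A)$ be the length of the union of their intervals. We put $N=N_\J$. The half-open intervals between consecutive distinct job endpoints are the \textit{elementary segments}. There are fewer than $2n$ of them. Every function $N_\A$ is constant on an elementary segment $T$, and we write $N_\A(T)$ for its value.

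A \textit{schedule} $s$ partitions $\J$ into sets $\A$, one per machine. It is \textit{valid} if $N_\A\le g$ for each of these sets, and $\cost^s$ is the sum of their spans. Its \textit{savings} are $L-\cost^s$. The minimum cost of a valid schedule is $\OPT$, and $S^*=L-\OPT$. With
\[
\cLOAD=\int\lceil N(t)/g\rceil\,dt
\]
we have
\begin{equation}\label{eq:bounds}
L/g\ \le\ \cLOAD\ \le\ \OPT .
\end{equation}
If $g\ge n$, a single machine attains the load bound. We therefore assume $g\le n$ when discussing running times.

We use three classical results, all of which have polynomial-time algorithmic versions; see~\cite{Schrijver03}.
\begin{itemize}
\item \textit{Interval colouring.} If no point lies in more than $k$ intervals of a finite family, the family can be coloured with $k$ colours so that intersecting intervals have different colours.
\item \textit{Menger's theorem.} A directed multigraph has $k$ arc-disjoint paths from $a$ to $b$ if and only if at least $k$ arcs leave every vertex set that contains $a$ but not $b$.
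\item \textit{Dilworth's theorem}~\cite{Dilworth50}. The \textit{width} of a finite partial order is the size of its largest antichain. An order of width at most $k$ can be partitioned into $k$ chains, some possibly empty.
\end{itemize}

\section{The Seat Formulation}\label{sec:seats}
Two machines have $2g$ places for jobs, which we call \textit{seats}. We give every job a seat in advance and decide only which seats belong to which machine. This decision may be revised over time, provided that occupied seats do not change machines.

\subsection{Halves and moves}
Let $U$ be a set of $2g$ seats. A \textit{half} is a set $X\subseteq U$ with $|X|=g$, and $\overline X=U\setminus X$.

\begin{defs}\label{def:order}
Let $S$ be a half. A \emph{move at $S$} replaces a half $X$ by any half $X'$ with $X'\setminus S=X\setminus S$; the move is \emph{trivial} if $X'=X$. Given a sequence $S_1,\ldots,S_p$ of halves and indices $i<j$, we write $i\to j$ if one can start from $S_i$, make one move at each of $S_{i+1},\ldots,S_{j-1}$ in this order, and arrive at $S_j$ or $\overline{S_j}$.
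\end{defs}

Complementing every half in a sequence of moves gives another sequence of moves at the same sets. So it does not matter whether one starts from $S_i$ or from $\overline{S_i}$. Witnesses for $i\to j$ and $j\to k$ can therefore be joined by a trivial move at $S_j$, and $\to$ is a strict partial order on the indices.

For $p\ge2$, a \textit{signing} of $S_1,\ldots,S_p$ gives each index a sign, with $+$ for the first index and $-$ for the last. The \textit{word} of a seat lists, in order, the signs of the sets that contain it. A \textit{descent} is an occurrence of two consecutive letters $+-$ in the word of a seat.

\begin{lem}\label{lem:cut}
Let $p\ge2$. The half $S_p$ can be obtained from $S_1$ by moves at $S_2,\ldots,S_{p-1}$ if and only if every signing has at least $g$ descents in total. The relation $\to$ and witnessing moves can be computed in polynomial time.
\end{lem}
\begin{proof}
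Build a directed multigraph on $\{1,\ldots,p\}$. For each seat $u$, add an arc labelled $u$ from $i$ to $j>i$ whenever $S_i$ and $S_j$ contain $u$ and no set between them does. The descents of a signing are the arcs leaving the set of positive indices. By Menger's theorem, it suffices to show that the moves exist if and only if there are $g$ arc-disjoint paths from $1$ to $p$.

Say that an arc $(i,j)$ \textit{spans gap $k$} if $i\le k<j$. The arcs spanning one gap have distinct labels. Given $g$ arc-disjoint paths, let $X_k$ be the set of labels of their arcs that span gap $k$. Each path has exactly one such arc, so $X_k$ is a half. We have $X_1=S_1$ and $X_{p-1}=S_p$, and $X_{k-1}$ and $X_k$ agree outside $S_k$. These are the required moves.

Conversely, let $X_1,\ldots,X_{p-1}$ be halves with these properties. A seat $u\in X_k$ either belongs to $S_1$ or entered in an earlier move, and it either belongs to $S_p$ or leaves in a later move. So an arc labelled $u$ spans gap $k$; select this arc. Membership of $u$ in $X_k$ is the same for all gaps that the arc spans. At an inner vertex $k$, the numbers of selected arcs entering and leaving are $|X_{k-1}\cap S_k|$ and $|X_k\cap S_k|$, which are equal. The selected arcs thus form a flow of value $g$, which decomposes into $g$ paths.

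To decide $i\to j$, apply this test to $S_i,\ldots,S_{j-1},S_j$ and to $S_i,\ldots,S_{j-1},\overline{S_j}$.
\end{proof}

\subsection{From chains to schedules}
Let $\A$ be a set of jobs with $N_\A\le2g$. By interval colouring, give each job a seat so that overlapping jobs have different seats.

Consider an elementary segment $T$ whose load $\ell=N_\A(T)$ satisfies $1\le\ell\le g$. List the seats that are free during $T$ as $u_1,\ldots,u_{2g-\ell}$. The \textit{windows} of $T$ are the halves
\[
W_i=\{u_i,u_{i+1},\ldots,u_{i+g-1}\},\qquad i=1,\ldots,g+1-\ell ,
\]
in this order. Concatenating the windows of all such segments from left to right gives the \textit{window sequence} $S_1,\ldots,S_p$ of $\A$, with $p\le 2ng$. We order its positions by $\to$.

\begin{lem}\label{lem:chain}
\leavevmode
\begin{itemize}
\item[(a)] The windows of one segment are pairwise incomparable.
\item[(b)] Every chain yields a valid schedule of $\A$ on two machines in which only one machine is busy during each segment that has a window in the chain.
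\end{itemize}
\end{lem}
\begin{proof}
(a) Let $v$ be a seat that is occupied during the segment. Start from $W_i$ and make moves at later windows of the same segment. None of these windows contains $u_i$ or $v$, so the current half always contains $u_i$ and never contains $v$. For $j>i$ it is therefore different from $W_j$, which misses $u_i$, and from $\overline{W_j}$, which contains $v$.

(b) Join the witnesses for consecutive members of the chain, complementing where necessary, and make trivial moves elsewhere. This gives halves $X_0,\ldots,X_p$ such that $X_i$ arises from $X_{i-1}$ by a move at $S_i$, and $X_i\in\{S_i,\overline{S_i}\}$ for every $i$ in the chain.

Choose times $t_1<\cdots<t_p$ with $t_i$ in the segment of $S_i$, and put $t_0=-\infty$ and $t_{p+1}=\infty$. From time $t_i$ until time $t_{i+1}$, let the first machine own the seats of $X_i$ and the second those of $\overline{X_i}$. A seat changes its owner only while it is free, so we may assign each job to the owner of its seat. Each machine owns $g$ seats at all times, so the schedule is valid. If $i$ is in the chain, the seats occupied at time $t_i$ all lie in $\overline{S_i}$, and they all have the same owner.
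\end{proof}

\section{The Width of the Order}\label{sec:width}
Call a sequence of halves \textit{blocked} if it has no indices with $i\to j$. A subsequence of a blocked sequence is blocked, because the moves at the omitted sets may be trivial. For the same reason, an antichain of any sequence is blocked when it is viewed as a sequence of its own.

\begin{thm}\label{thm:width}
A blocked sequence of halves of a $2g$-set has length at most $g$. Consequently, the order $\to$ of any sequence of halves has width at most $g$.
\end{thm}

The bound is attained by the $g$ windows of a segment of load $1$. The proof is an induction that splits the sequence in two. Adding the bounds for the two parts loses one unit, which we recover by extending one of the parts with an auxiliary half.

\begin{lem}[Insertion]\label{lem:insert}
Let $S_1,\ldots,S_p$ be blocked, let $1\le k<p$, and let $X$ be any half. Then at least one of the sequences
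\[
S_1,\ldots,S_k,X\qquad\text{and}\qquad\overline X,S_{k+1},\ldots,S_p
\]
is blocked.
\end{lem}
\begin{proof}
Suppose that neither is. In each sequence, a related pair must involve the new set. So for some $i\le k$, moves at $S_{i+1},\ldots,S_k$ lead from $S_i$ to $X$ or $\overline X$. For some $j>k$, moves at $S_{k+1},\ldots,S_{j-1}$ lead from $\overline X$ to $S_j$ or $\overline{S_j}$, and by complementation the same is true of $X$. Joining the two gives $i\to j$ in the original sequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
A seat is \textit{unused} in a sequence if it lies in none of its sets. We prove by induction on $p$ that every blocked sequence $S_1,\ldots,S_p$ with $\nu$ unused seats has the following properties.
\begin{itemize}
\item[(A)] $|S_1\cup\cdots\cup S_p|\ge g+p-1$.
\item[(B)] If $p\ge2$, every signing has at least $p-2+\max\{\nu,1\}$ descents.
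\item[(C)] $p\le g$.
\end{itemize}
For $p=1$ they are immediate. Let $p\ge2$ and assume them for all shorter blocked sequences. Each step below is carried out for all blocked sequences of length $p$ before the next step begins. We write $D$ for the number of descents of the signing under consideration. A signing is \textit{monotone} if all its plus signs precede all its minus signs.

\medskip
\emph{Step 1: (B) holds for signings that are not monotone.}
Choose $k$ such that index $k$ has sign $-$ and index $k+1$ has sign $+$. Then $2\le k\le p-2$. The left part $S_1,\ldots,S_k$ and the right part $S_{k+1},\ldots,S_p$ both inherit signings. Let $D_1$ and $D_2$ be their numbers of descents. The left part has at least $\nu$ unused seats, so by induction
\begin{equation}\label{eq:parts}
D_1\ge k-2+\max\{\nu,1\},\qquad D_2\ge p-k-1 .
\end{equation}
The sum of the right-hand sides is one less than the bound in (B).

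Let $P$ be the set of seats whose word in the left part ends with $+$. Let $Q$ be the set of seats whose word in the right part begins with $-$. Then
\[
D=D_1+D_2+|P\cap Q| ,
\]
and we are done unless $P\cap Q=\emptyset$.

Assume $P\cap Q=\emptyset$, and let $Z$ be the set of the $\nu$ unused seats. The set $Q$ is disjoint from $S_{k+1}$, so $|Q|\le g$. The set $P\cup Z$ is disjoint from $S_k$, so $|P\cup Z|\le g$. As $Q$ and $P\cup Z$ are disjoint, there is a half $X$ with
\[
Q\subseteq X\subseteq U\setminus(P\cup Z).
\]
Append $X$ to the left part with sign $-$. This creates no descent because $X\cap P=\emptyset$, and the seats of $Z$ remain unused. Prepend $\overline X$ to the right part with sign $+$. This creates no descent because $\overline X\cap Q=\emptyset$. Both new sequences have length at most $p-1$, and one of them is blocked by Lemma~\ref{lem:insert}. Property (B) for that sequence improves the corresponding inequality in~\eqref{eq:parts} by one, as required.

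\medskip
\emph{Step 2: (B) holds for monotone signings if $\nu\ge1$.}
Let the first $k$ signs be $+$ and the others $-$. Put $V_1=S_1\cup\cdots\cup S_k$ and $V_2=S_{k+1}\cup\cdots\cup S_p$. By (A) for the two parts,
\begin{equation}\label{eq:unions}
|V_1|\ge g+k-1,\qquad |V_2|\ge g+p-k-1 .
\end{equation}
Each seat of $V_1\cap V_2$ has one descent, and the other seats have none. Hence
\begin{equation}\label{eq:mono}
D=|V_1\cap V_2|=|V_1|+|V_2|-(2g-\nu)\ge p-2+\nu .
\end{equation}

\medskip
\emph{Step 3: (A) holds.}
Since $1\not\to p$, Lemma~\ref{lem:cut} gives a signing with $D\le g-1$. If $\nu\ge1$, Steps~1 and~2 show that $p-2+\nu\le g-1$, that is, $2g-\nu\ge g+p-1$. If $\nu=0$, the union has $2g$ seats, and $p-1\le g$ by (C) for $S_1,\ldots,S_{p-1}$.

\medskip
\emph{Step 4: (B) holds for monotone signings if $\nu=0$.}
In the notation of Step~2 we now have $V_1\cup V_2=U$ and $|U\setminus V_2|\le g\le|V_1|$. Choose a half $X$ with $U\setminus V_2\subseteq X\subseteq V_1$. Then $\overline X\subseteq V_2$, so the two sequences of Lemma~\ref{lem:insert} have the unions $V_1$ and $V_2$. One of them is blocked. Its length is at most $p$, so it satisfies (A), by induction or by Step~3. Thus one inequality in~\eqref{eq:unions} improves by one, and the computation in~\eqref{eq:mono} gives $D\ge p-1$.

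\medskip
\emph{Step 5: (C) holds.}
By (B), every signing has at least $p-1$ descents. By Lemma~\ref{lem:cut}, some signing has at most $g-1$.
\end{proof}

\section{A Savings Guarantee of $1-1/g$}\label{sec:alg}
We first apply the width bound to job sets that fit on two machines.

\begin{prop}[Two machines]\label{prop:two}
Let $N_\A\le2g$. One can compute in polynomial time $g$ valid schedules of $\A$, each on two machines, such that at every time $t$ with $N_\A(t)\ge1$ the average number of busy machines is at most
\[
1+\frac{N_\A(t)-1}{g}.
\]
\end{prop}
\begin{proof}
By Theorem~\ref{thm:width} and Dilworth's theorem, the window sequence of $\A$ can be partitioned into $g$ chains. Take the $g$ schedules that Lemma~\ref{lem:chain}(b) gives for them. Lemma~\ref{lem:cut} makes the construction polynomial.

Let $\ell=N_\A(t)$. If $\ell>g$, the claimed bound is at least $2$ and there is nothing to prove. If $1\le\ell\le g$, the segment containing $t$ has $g+1-\ell$ windows, which lie in different chains by Lemma~\ref{lem:chain}(a). In each of the corresponding schedules only one machine is busy at $t$. The average is therefore at most $2-(g+1-\ell)/g=1+(\ell-1)/g$.
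\end{proof}

A \textit{layer} of a job set $\mathcal R$ is an inclusion-minimal set $\A\subseteq\mathcal R$ with $N_\A(t)\ge\min\{N_{\mathcal R}(t),g\}$ for all $t$. It can be found by deleting jobs from $\mathcal R$ as long as this condition is preserved.

\begin{lem}\label{lem:layer}
Every layer $\A$ satisfies $N_\A\le2g$.
\end{lem}
\begin{proof}
By minimality, each job $J_j\in\A$ contains a time $\tau_j$ with $N_\A(\tau_j)\le g$. Consider the jobs of $\A$ running at a time $t$. Those with $\tau_j\le t$ all contain the largest of their times $\tau_j$, so there are at most $g$ of them. Those with $\tau_j>t$ all contain the smallest of their times $\tau_j$, so there are at most $g$ of these as well.
\end{proof}

\begin{algorithm}[htbp]
\caption{SEAT-CHAIN$(\J,g)$}
\begin{algorithmic}[1]
\STATE $\mathcal R\leftarrow\J$; let $s^{(1)},\ldots,s^{(g)}$ be empty schedules.
\WHILE{$\mathcal R\ne\emptyset$}
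\STATE Find a layer $\A$ of $\mathcal R$ and set $\mathcal R\leftarrow\mathcal R\setminus\A$.
\STATE Give the jobs of $\A$ seats from a set of size $2g$, and form the window sequence.
\STATE Compute the order $\to$ and partition it into $g$ chains.
\STATE For $r=1,\ldots,g$, add to $s^{(r)}$ two new machines that schedule $\A$ according to the $r$-th chain.
\ENDWHILE
\RETURN the cheapest of $s^{(1)},\ldots,s^{(g)}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
SEAT-CHAIN runs in polynomial time, also when $g$ is part of the input, and its $g$ schedules are valid. At every time $t$, with $k=\lceil N(t)/g\rceil$, each of them has at most $2k$ busy machines, and their average number of busy machines is at most
\begin{equation}\label{eq:pointwise}
\Bigl(1-\frac1g\Bigr)k+\frac{N(t)}g .
\end{equation}
The returned schedule $s$ satisfies
\begin{align*}
\cost^s&\le\Bigl(1-\frac1g\Bigr)\cLOAD+\frac Lg\le\Bigl(2-\frac1g\Bigr)\cLOAD\le\Bigl(2-\frac1g\Bigr)\OPT,\\
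L-\cost^s&\ge\Bigl(1-\frac1g\Bigr)(L-\cLOAD)\ge\Bigl(1-\frac1g\Bigr)S^* .
\end{align*}
\end{thm}
\begin{proof}
There are at most $n$ iterations. By Lemma~\ref{lem:layer}, Proposition~\ref{prop:two} applies in each of them, which gives validity and the running time.

Fix $t$. Each iteration removes at least $g$ of the remaining jobs that run at $t$, or all of them. So the number $h$ of layers with a job running at $t$ is at most $k$, and each schedule has at most $2h\le 2k$ busy machines. Let $\ell_1,\ldots,\ell_h$ be the loads of these layers at $t$. They sum to $N(t)$, so by Proposition~\ref{prop:two} the average number of busy machines is at most
\[
\sum_{i=1}^h\Bigl(1+\frac{\ell_i-1}g\Bigr)=\Bigl(1-\frac1g\Bigr)h+\frac{N(t)}g .
\]
This proves~\eqref{eq:pointwise}. Integration over $t$ shows that the average cost, and hence the least cost, is at most $(1-1/g)\cLOAD+L/g$. The other inequalities follow by rearranging and using~\eqref{eq:bounds}.
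\end{proof}

\begin{rem}
The $g$ schedules depend only on the order of the job endpoints. By~\eqref{eq:pointwise}, the same list contains a $(2-1/g)$-approximate schedule for every nonnegative time-dependent price of busy time. The ratio also improves when machines are lightly used: it is at most $1-1/g+u$, where $u=L/(g\cdot\OPT)$ is the utilization of an optimal schedule.
\end{rem}

The next corollary uses Chen's theorem that, for fixed $g$ and $\varepsilon>0$, a valid schedule of cost at most $(1+\varepsilon)\OPT$ can be found in polynomial time~\cite[Theorem~3.1]{Chen26b}. None of our other results depends on it.

\begin{coro}\label{cor:ptas}
For every fixed $\varepsilon>0$, a valid schedule with savings at least $(1-\varepsilon)S^*$ can be found in polynomial time, also when $g$ is part of the input.
\end{coro}
\begin{proof}
If $g\ge1/\varepsilon$, apply Theorem~\ref{thm:main}. Otherwise let $L_2=\int_{\{N\ge2\}}N(t)\,dt$. We may assume $g\ge2$ and $L_2>0$, since otherwise $S^*=0$. For $N\ge2$ we have $N-\lceil N/g\rceil\ge N/3$, so Theorem~\ref{thm:main} gives $S^*\ge L_2/6$.

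Shrink the elementary segments of load $1$ to positive lengths that sum to at most $L_2$. This changes neither the validity nor the savings of any schedule. Afterwards $\OPT\le L\le2L_2\le12S^*$. A schedule of cost at most $(1+\varepsilon/12)\OPT$ for the shrunken instance therefore saves at least $(1-\varepsilon)S^*$.
\end{proof}

\subsection{Tightness}
\begin{thm}\label{thm:tight}
For every $g\ge2$,
\[
\sup\frac{\OPT}{\cLOAD}=2-\frac1g\qquad\text{and}\qquad\inf\frac{S^*}{L-\cLOAD}=1-\frac1g ,
\]
over all instances for which the denominators are positive. Both values are approached by instances whose jobs have equal length.
\end{thm}
\begin{proof}
Theorem~\ref{thm:main} gives one direction of each equality. For the other, fix $g$, let $n$ be large, put $\delta=1/n$, and consider the jobs
\begin{equation}\label{eq:stair}
J_i=[i-\delta,\ i+g),\qquad i=1,\ldots,n .
\end{equation}
The load is at most $g+1$, and it exceeds $g$ only within the intervals $[i-\delta,i)$, $1\le i\le n$. Hence $\cLOAD=n+O(1)$, while $L=gn+1$.

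For $g\le i\le n$, the jobs running during $[i,i+1-\delta)$ are $J_{i-g+1},\ldots,J_i$. Given a valid schedule, call $i$ \textit{good} if these jobs share one machine. Suppose that $i$ and $i'$ are good and $i<i'<i+g$. The job set of $i'$ contains $J_i$ and $J_{i+1}$, so $J_{i-g+1},\ldots,J_{i+1}$ share one machine. This is impossible, because these $g+1$ jobs all run at time $i+1-\delta$. So at most $n/g$ indices are good, and
\[
\OPT\ge(1-\delta)\Bigl(2(n-g+1)-\frac ng\Bigr)=\Bigl(2-\frac1g\Bigr)n-O(1).
\]
It follows that $S^*\le(g-1)^2n/g+O(1)$, whereas $L-\cLOAD=(g-1)n+O(1)$. Let $n\to\infty$.
\end{proof}

\section{Linear Relaxations}\label{sec:lp}
We recall two relaxations from~\cite{Chen26a}. The \textit{integrality gap} of a relaxation for a given $g$ is the supremum, over all instances, of $\OPT$ divided by its value.

\textbf{The configuration LP with time cuts.} There is a variable $x_C\ge0$ for each nonempty $C\subseteq\J$ with $N_C\le g$. The sets containing a given job must have total weight $1$. For each elementary segment $T$, the sets with a job running during $T$ must have total weight at least $\lceil N(T)/g\rceil$; these are the \textit{time cuts}. The minimum of $\sum_C\spn(C)\,x_C$ is denoted by $\cCFG^+$.

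\textbf{The caterpillar relaxation.} Sort the jobs by start time, breaking ties first in favour of longer jobs and then by index. There is a variable $y_{ab}\in[0,1]$ for each overlapping pair in which $J_a$ precedes $J_b$. The pair is \textit{extending} if $c_b>c_a$ and \textit{nested} otherwise. Let $y(t)$ be the sum of the variables whose two jobs both run at time $t$. The constraints are:
\begin{itemize}
\item[(C1)] $\sum_a y_{ab}\le1$ for each $b$;
\item[(C2)] $\sum_{b:\,(a,b)\text{ extending}}y_{ab}\le1$ for each $a$;
\item[(C3)] $y_{ab}+y_{bc}\le1$ whenever $(a,b)$ is nested;
\item[(C4)] the variables within any $g+1$ simultaneously running jobs sum to at most $g-1$;
\item[(C5)] the terms of $y(t)$ that involve any one job sum to at most $g-1$;
\item[(C6)] $y(t)\le N(t)-\lceil N(t)/g\rceil$ for all $t$.
\end{itemize}
The minimum of $\int(N(t)-y(t))\,dt$ is denoted by $\cCAT$.

\begin{thm}\label{thm:gaps}
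For $g\ge2$, the integrality gap of $\cCFG^+$ is between $2-3/(g+1)$ and $2-1/g$, and that of $\cCAT$ is between $2-O(g^{-1/3})$ and $2-1/g$.
\end{thm}
\begin{proof}
Integrating the time cuts gives $\cCFG^+\ge\cLOAD$, and integrating (C6) gives $\cCAT\ge\cLOAD$. Both upper bounds now follow from Theorem~\ref{thm:main}. For the lower bounds we fix $g$, put $\delta=1/n$, and let the parameter $n$ tend to infinity.

\medskip
\emph{The configuration LP.} To the jobs~\eqref{eq:stair}, add the short jobs $[i-\delta,i)$ for $1\le i\le n$. This does not decrease $\OPT$. For each residue $r$ modulo $g+1$, give weight $1/g$ to $\{J_i:i\not\equiv r\}$. This set fits on a machine, because any $g+1$ simultaneously running jobs $J_i$ have consecutive indices. Give weight $1$ to each singleton formed by a short job.

Every job is covered with total weight $1$, which implies the time cuts wherever $N\le g$. Wherever $N>g$, a short job and some $J_i$ are running and $N\le g+2\le2g$, so the time cuts hold there as well. The cost is $(1+1/g)n+O(1)$. By the proof of Theorem~\ref{thm:tight}, the gap is at least $(2g-1)/(g+1)=2-3/(g+1)$.

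\medskip
\emph{The caterpillar relaxation.} Let $g$ be large, and put
\[
M=\lfloor g^{1/3}\rfloor,\qquad\beta=\Bigl\lfloor\frac{g-M}{M+1}\Bigr\rfloor,\qquad r=g+1-M-(M+1)\beta\ge1 .
\]
Take $r$ long jobs $[0,n+M)$, and call the first of them the root. For $1\le i\le n$, batch $i$ consists of one \textit{leader} $[i-2\delta,\,i+M-2\delta)$ and $\beta$ \textit{followers} $[i-\delta,\,i+M)$. At any time at most $M$ leaders are running, together with the followers of at most $M+1$ batches. Hence $N\le g+1$. Moreover, $N=g+1$ only at times when the followers of some batch are running and their leader has finished.

For $M\le i\le n$, the jobs running during $[i,i+1-2\delta)$ are the long jobs and batches $i-M+1,\ldots,i$. Call $i$ good for a schedule if all of them are on the machine of the root. If $i$ and $i'$ were good with $i<i'\le i+M$, that machine would hold the long jobs and batches $i-M+1,\ldots,i+1$. It would then run $g+1$ jobs at time $i+1-\delta$. So good indices are at least $M+1$ apart, and
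\[
\OPT\ge\Bigl(2-\frac1{M+1}\Bigr)n-O(1).
\]

Set $y=1$ from the root to each other long job, $y=1-1/\beta$ from the root to each leader and each follower, and $y=1/\beta$ from each leader to its own followers. Set all other variables to zero. The pairs starting at the root are nested, and those from a leader to its followers are extending, so (C1)--(C3) hold.

For $t\in[0,n+M)$, the quantity $N(t)-y(t)$ equals $1$, plus $1/\beta$ for each running leader, plus $1$ if some batch has running followers and a finished leader. Thus $y(t)\le N(t)-1$, and $y(t)\le N(t)-2$ when $N(t)=g+1$. This is (C6). It also gives $y(t)\le g-1$, which implies (C4) and (C5). Integrating,
\[
\cCAT\le(n+M)+\frac{nM}\beta+2n\delta .
\]
The gap is therefore at least $\bigl(2-\frac1{M+1}\bigr)/\bigl(1+\frac M\beta\bigr)=2-O(g^{-1/3})$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
For interval jobs of unit demand, forbidding migration increases the optimal busy time by a factor of at most $2-1/g$, this factor is exact, and a schedule that meets it can be found in polynomial time. Theorems~\ref{thm:tight} and~\ref{thm:gaps} also mark the limit of this approach. An approximation ratio that stays below $2$ by a fixed amount for all $g$ cannot be proved by comparison with $\cLOAD$, $\cCFG^+$ or $\cCAT$ alone.

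Two questions are left open. First, without the time cuts the value of the configuration LP can be smaller than $\cLOAD$, so our upper bound does not carry over to it. Its gap is at least $2g/(g+1)$, as $g+1$ identical jobs show, and Chen~\cite{Chen26b} conjectures equality for $g=2$. Second, SEAT-CHAIN solves flow problems for all pairs of windows. It would be useful to construct the $g$ chains in a single sweep instead.

\begin{thebibliography}{10}

\bibitem{AlicherryBhatia03}
M.~Alicherry and R.~Bhatia, ``Line system design and a generalized coloring problem,'' in \emph{Algorithms -- ESA 2003}, LNCS 2832, Springer, 2003, pp.~19--30.

\bibitem{ChangKM17}
J.~Chang, S.~Khuller, and K.~Mukherjee, ``LP rounding and combinatorial algorithms for minimizing active and busy time,'' \emph{Journal of Scheduling}, vol.~20, no.~6, pp.~657--680, 2017.

\bibitem{Chen26a}
C.-Y. Chen, ``Minimizing total busy time with bounded parallelism: A $3/2$-approximation for parallelism two and a forest characterization for general parallelism,'' arXiv:2611.32048, November 2026.

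\bibitem{Chen26b}
C.-Y. Chen, ``Minimizing total busy time with bounded parallelism: A PTAS for fixed parallelism and a fast $3/2$-approximation for parallelism two,'' arXiv:2611.32048, revised version, December 2026.

\bibitem{Dilworth50}
R.~P. Dilworth, ``A decomposition theorem for partially ordered sets,'' \emph{Annals of Mathematics}, vol.~51, no.~1, pp.~161--166, 1950.

\bibitem{Flammini10}
M.~Flammini, G.~Monaco, L.~Moscardelli, H.~Shachnai, M.~Shalom, T.~Tamir, and S.~Zaks, ``Minimizing total busy time in parallel scheduling with application to optical networks,'' \emph{Theoretical Computer Science}, vol.~411, no.~40--42, pp.~3553--3562, 2010.

\bibitem{Khandekar15}
R.~Khandekar, B.~Schieber, H.~Shachnai, and T.~Tamir, ``Real-time scheduling to minimize machine busy times,'' \emph{Journal of Scheduling}, vol.~18, no.~6, pp.~561--573, 2015.

\bibitem{KumarRudra05}
V.~Kumar and A.~Rudra, ``Approximation algorithms for wavelength assignment,'' in \emph{FSTTCS 2005}, LNCS 3821, Springer, 2005, pp.~152--163.

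\bibitem{Mertzios15}
G.~B. Mertzios, M.~Shalom, A.~Voloshin, P.~W.~H. Wong, and S.~Zaks, ``Optimizing busy time on parallel machines,'' \emph{Theoretical Computer Science}, vol.~562, pp.~524--541, 2015.

\bibitem{Muir24}
C.~Muir, L.~Marshall, and A.~Toriello, ``Temporal bin packing with half-capacity jobs,'' \emph{INFORMS Journal on Optimization}, vol.~6, no.~1, pp.~46--62, 2024.

\bibitem{Schrijver03}
A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Winkler03}
P.~Winkler and L.~Zhang, ``Wavelength assignment and generalized interval graph coloring,'' in \emph{Proceedings of the 14th ACM-SIAM Symposium on Discrete Algorithms (SODA)}, 2003, pp.~830--831.

\end{thebibliography}
\end{document}
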